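# When Do Projection Estimators for Generalized Linear Models Become Linear in High Dimension?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The projection estimators (P-estimators) of Bergesio and Yohai solve a min–max problem and are conjectured not to be asymptotically normal. We ask what they become when the number $p$ of regressors grows. We take canonical links, Gaussian regressors, initial estimators with sign weights, and uncontaminated samples with $p\to\infty$ and $p/n\to0$. For the coefficients orthogonal to the signal, which are all but at most two, we give a necessary and sufficient condition for a linear expansion with a given score. The condition compares ground state energies of spherical spin glasses, and its outcome depends on the signal strength $\gamma$. Without an intercept and for small $\gamma$, the P-estimator has the expansion of the unweighted M-estimator, although it is not asymptotically normal for any large fixed $p$. In logistic regression this expansion fails for large $\gamma$. In Poisson regression with an intercept and large $\gamma$, no score gives an expansion, and the error is at most $C/\gamma$ times the linear term of the M-estimator.

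KEY WORDS: logistic regression, Poisson regression, robust estimators, increasing dimension, spin glasses.

## 1. INTRODUCTION

Suppose that a response $y$ and a vector $\mathbf x\in R^p$ follow a generalized linear model (GLM) with canonical link. That is, given $\mathbf x$, the response has density $\exp(\theta y-J(\theta))$ with respect to a fixed measure, where $\theta=\beta_0'\mathbf x$.

Bergesio and Yohai (2011) carried the P-estimators of Maronna and Yohai (1993) over to this model. For a candidate $\beta$ and each direction $\lambda$, a robust one-parameter fit proposes a correction of $\beta$ along $\lambda$. The P-estimator minimizes the largest standardized correction. Its bias bound does not grow with $p$, but its distribution is unknown. For inference, those authors therefore replace it by a one-step M-estimator.

For related estimators in fixed dimension, Bai and He (1999), Massé (2002) and Zuo (2003) expressed the limit law as the solution of a Gaussian min–max problem. In increasing dimension, Chen, Gao and Ren (2018), Gao (2020) and Minsker and Shen (2024) bounded the error of depth estimators up to unspecified constants. Expansions in increasing dimension are available for M-estimators (He and Shao 2000). We know of no such result for P-estimators in a GLM.

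In this paper we determine when the P-estimator has a linear expansion as $p\to\infty$. In a GLM the information in an observation varies with $\beta_0'\mathbf x$. Directions that make different angles with $\beta_0$ then call for different weightings of the sample. We show that an expansion exists exactly when the noisiest directions can impose their weighting on all the others.

In Section 2 we give the definitions, and in Section 3 the criterion. Section 4 treats weak signals, and Section 5 strong signals in logistic and Poisson regression. Section 6 lists what remains open. The proofs are in Section 7.

## 2. PROJECTION ESTIMATES WITH MANY REGRESSORS

Let $\psi(y,\theta)$ be a score function. Given a sample of size $n$, let $T_0(\lambda,\beta)$ be the midpoint of the interval of roots $\alpha$ of

$$\sum_{i=1}^n\psi(y_i,\beta'\mathbf x_i+\alpha\lambda'\mathbf x_i)\,\mathrm{sign}(\lambda'\mathbf x_i)=0.$$

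We put $|T_0|=\infty$ if this interval is empty or unbounded. Let $S(\lambda)=\mathrm{median}|\lambda'\mathbf x|/\Phi^{-1}(3/4)$, and let $S_n$ be its sample version. Put

$$A_n(\beta)=\sup_{\|\lambda\|=1}S_n(\lambda)\,|T_0(\lambda,\beta)|.$$

A P-estimator is any $\widehat\beta$ with $A_n(\widehat\beta)\le\inf A_n+1/n$. The weight $\mathrm{sign}(\lambda'\mathbf x)$ is the one that Bergesio and Yohai use for minimum gross error sensitivity and for their breakdown theorem.

The following assumptions hold throughout.

**A1.** The natural parameter set is $R$, and $\mathrm{Var}_\theta(y)\le Ce^{C|\theta|}$.

**A2.** The score $\psi$ is bounded, and is continuous and non-increasing in $\theta$. Moreover $E_\theta\psi(y,\theta)=0$ and $h(\theta)=E_\theta[y\,\psi(y,\theta)]>0$.

**A3.** We have $\mathbf x=(\mathbf z,\mathbf u)$, where $\mathbf z=(1,v)$ in models with an intercept and $\mathbf z=v$ otherwise. The vector $(v,\mathbf u)$ is $N(\mathbf 0,\mathbf I_{m+1})$, and $\beta_0'\mathbf x=\mu+\gamma v$ with $\gamma\ge0$. Without an intercept, $\mu=0$. The exponential family, $\psi$, $\mu$ and $\gamma$ do not depend on $n$ or $p$.

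By affine equivariance, A3 covers all nonsingular Gaussian regressors, centered if there is no intercept.

For logistic and Poisson regression, A1 holds, and A2 holds for the scores

$$\psi(y,\theta)=\eta(y-\delta(\theta)),\qquad E_\theta\,\eta(y-\delta(\theta))=0. \tag{1}$$

Here $\eta$ is odd, bounded, continuous, non-decreasing, and strictly increasing on $[-1/2,1/2]$. This class contains Huber's function with constant $1/2$. In logistic regression it also contains the maximum likelihood score.

We write $\psi_0=\psi(y,\beta_0'\mathbf x)$, $h=h(\beta_0'\mathbf x)$, $\nu=E[\psi_0^2\mid v]$, $\bar h=Eh$ and $\bar\nu=E\nu$. The norm of a function is its $L^2$ norm.

Let $\widehat\beta_u$ be the block of coefficients of $\mathbf u$, whose true value is $\mathbf 0$. For a square integrable function $\zeta(y,v)$, put

$$\mathbf L_n(\zeta)=\frac1n\sum_{i=1}^n\zeta(y_i,v_i)\,\mathbf u_i .$$

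Then $\sqrt{n/p}\,\|\mathbf L_n(\zeta)\|\to\|\zeta\|$ in probability as $n,p\to\infty$. We say that $\widehat\beta$ has a *linear expansion with score $\zeta$* if

$$\|\widehat\beta_u-\mathbf L_n(\zeta)\|=o_P(\sqrt{p/n}). \tag{2}$$

The influence function of the unweighted M-estimator, defined by $\sum\psi(y_i,\beta'\mathbf x_i)\mathbf x_i=\mathbf 0$, corresponds to $\zeta_M=\psi_0/\bar h$. Maximum likelihood, and M-estimators with weights that depend on the linear predictor, correspond to other choices of $\zeta$.

## 3. A CRITERION FOR LINEAR EXPANSIONS

A *mixture* is a series $\xi(q)=\sum_{j\ge1}c_jq^j$ with $c_j\ge0$ and $\xi(1)-\xi(q)\le C_0\arccos q$ on $[-1,1]$, for some $C_0$. For a polynomial mixture let

$$Q(\xi)=\frac12\inf_f\Big\{\xi'(0)f(0)+\int_0^1\big(\xi''f+1/f\big)\,dq\Big\}, \tag{3}$$

where $f$ ranges over the positive, continuous, concave, non-increasing functions on $[0,1]$. For other mixtures, $Q(\xi)$ is the increasing limit over the truncations of $\xi$. This is the ground state energy of a spherical spin glass.

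Write a unit direction as $\lambda=(\mathbf a,\rho\mathbf s)$, with $\|\mathbf s\|=1$ and $\rho=(1-\|\mathbf a\|^2)^{1/2}$. The vector $\mathbf a$ is $(a_0,a_v)$ or $a_v$. Let $\varphi$ be the standard normal density and $\tau=\mathbf a'\mathbf z/\rho$. Define

$$k_{\mathbf a}=2\varphi(\tau),\qquad b(\mathbf a)=E[h\,k_{\mathbf a}],\qquad \ell(\mathbf a)=\frac{E[h\,|\lambda'\mathbf x|]}{S(\lambda)},$$

$$\xi_{\mathbf a}(q)=\frac2\pi\int_0^qE\Big[\nu\Big(\frac{e^{-\tau^2/(1+r)}}{\sqrt{1-r^2}}-e^{-\tau^2}\Big)\Big]dr .$$

When $\rho=0$ we set $k_{\mathbf a}=0$ and $\xi_{\mathbf a}=0$. With $G_{\mathbf a}=\psi_0k_{\mathbf a}-b(\mathbf a)\zeta$, let

$$M(\mathbf a)=\frac{Q(\xi_{\mathbf a})}{\ell(\mathbf a)},\qquad M(\mathbf a,\zeta)=\frac{Q(\xi_{\mathbf a}+\|G_{\mathbf a}\|^2q)}{\ell(\mathbf a)},$$

$$\Psi_*=\max_{\|\mathbf a\|\le1}M(\mathbf a),\qquad \Psi(\zeta)=\max_{\|\mathbf a\|\le1}M(\mathbf a,\zeta).$$

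These quantities do not depend on $p$, and $\Psi(\zeta)\ge\Psi_*>0$. The number $M(\mathbf a)$ measures the part of the corrections in the directions $(\mathbf a,\rho\mathbf s)$ that no choice of $\beta$ can remove. The function $G_{\mathbf a}$ is the mismatch between $\zeta$ and the score that these directions call for.

**Theorem 1.** *Let $p\to\infty$ and $p/n\to0$, and let $\zeta(y,v)$ be square integrable.*

*(i) If $\Psi(\zeta)=\Psi_*$, then (2) holds. In this case $\zeta=\psi_0k_{\mathbf a}/b(\mathbf a)$ for every maximizer $\mathbf a$ of $M(\cdot)$.*

*(ii) If $\Psi(\zeta)>\Psi_*$, there is $c>0$ such that $P\big(\|\widehat\beta_u-\mathbf L_n(\zeta)\|\ge c\sqrt{p/n}\big)\to1$.*

**Remark.** There is thus only one candidate to test. It is an M-estimator whose weight is a Gaussian kernel in the linear predictor, with center and width chosen by the maximizer of $M$. The weight is constant exactly when that maximizer has $a_v=0$.

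Part (ii) also covers scores $\zeta$ that minimize $\Psi$. For these no other linear statistic lowers the limiting objective, and the proof constructs a nonlinear one that does.

## 4. WEAK SIGNALS

**Theorem 2.** *Consider a model without intercept. There is $\gamma_0>0$ such that (2) holds with $\zeta=\zeta_M$ whenever $\gamma\le\gamma_0$, $p\to\infty$ and $p/n\to0$.*

In this range, discarding the size of $\lambda'\mathbf x$ costs nothing to first order. In logistic regression with the maximum likelihood score, $\zeta_M$ is the efficient score divided by the information.

The next result proves the non-normality conjecture of Bergesio and Yohai for weak signals and large $p$.

**Theorem 3.** *Consider a model without intercept. There is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$ and every fixed $p\ge p_0(\gamma)$, the vector $\sqrt n\,\widehat\beta_u$ does not converge in distribution to a normal law.*

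## 5. STRONG SIGNALS

In this section $\gamma$ is large but fixed, while $p\to\infty$ and $p/n\to0$. The constants may depend on $\psi$ and $\mu$, but not on $\gamma$.

### 5.1 Logistic regression

**Theorem 4.** *In logistic regression, with or without intercept, there is $\gamma_1$ with the following property. For $\gamma\ge\gamma_1$, alternative (ii) of Theorem 1 holds both for $\zeta_M$ and for the score of the maximum likelihood estimator.*

Theorems 2 and 4 show that a single estimator in a single model changes its first-order behavior as the signal grows.

### 5.2 Poisson regression

**Theorem 5.** *Consider Poisson regression with an intercept and a score of the form (1). There are $\gamma_1$ and $C$ such that, for $\gamma\ge\gamma_1$:*

*(i) with probability tending to one, $\|\widehat\beta_u\|\le(C/\gamma)\,\|\mathbf L_n(\zeta_M)\|$;*

*(ii) alternative (ii) of Theorem 1 holds for every square integrable $\zeta(y,v)$.*

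**Remark.** The information is concentrated near $v=\gamma/2$. Directions with $\lambda'\mathbf x\propto v-\gamma/2+\mathbf s'\mathbf u$ pivot about this region and carry almost no noise. The supremum in $A_n$ exploits them, while the unweighted M-estimator does not. Replacing the P-estimator by an estimator with linear term $\mathbf L_n(\zeta_M)$ therefore multiplies the squared error by at least $\gamma^2/C^2$.

## 6. CONCLUSIONS

Under A1–A3, the existence of a linear expansion (2) is decided by an explicit optimization over at most two angular variables. Many regressors can make the P-estimator linear, but a strong signal can prevent this.

Several questions are not settled here.

- We have not computed the thresholds or shown that the transition is unique.
- We have not evaluated the criterion for weak signals with an intercept.
- We do not know whether case (i) occurs with a non-constant kernel. Logistic regression with a strong signal is the natural candidate.

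The results concern the minimizer of $A_n$, and not its approximations by subsampling.

## 7. SUPPLEMENTAL MATERIAL: PROOFS

### 7.1 Reduction to a Gaussian min–max problem

Put $r_n=\sqrt{m/n}$ and $\widehat{\mathbf t}=(\widehat\beta-\beta_0)/r_n$. Let

$$W_n(\lambda)=(nm)^{-1/2}\sum_i\psi_{0i}\,\mathrm{sign}(\lambda'\mathbf x_i).$$

For $\mathbf t=(\mathbf t_z,\mathbf t_u)$ we have

$$E[h\,\mathrm{sign}(\lambda'\mathbf x)\,\mathbf x'\mathbf t]=\mathbf B(\mathbf a)'\mathbf t_z+b(\mathbf a)\mathbf s'\mathbf t_u,$$

where $\mathbf B$ is odd and $b$ is even. The functions $b$ and $\ell$ are continuous, and $\ell$ is even and positive. Define the convex function

$$F_n(\mathbf t)=\sup_{\mathbf a,\mathbf s}\frac{W_n(\mathbf a,\mathbf s)-\mathbf B(\mathbf a)'\mathbf t_z-b(\mathbf a)\mathbf s'\mathbf t_u}{\ell(\mathbf a)} .$$

The numerator is odd in $\lambda$, so it may be replaced by its absolute value.

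**Lemma 1.** *If $p/n\to0$, with $p$ fixed or not, then $\|\widehat{\mathbf t}\|=O_P(1)$. Moreover $F_n(\widehat{\mathbf t})\le\inf_{\|\mathbf t\|\le K}F_n(\mathbf t)+o_P(1)$ for every $K$.*

*Proof.* By monotonicity, the subgraph of $(y,\mathbf x)\mapsto\psi(y,\beta'\mathbf x)$ has the form $\{(y,\mathbf x,r):\beta'\mathbf x<\vartheta(y,r)\}$, with $\vartheta$ free of $\beta$. These sets have VC dimension $O(p)$. Hence the functions $\psi(y,\beta'\mathbf x)\,\mathrm{sign}(\lambda'\mathbf x)$ and their differences have uniform entropy at most $Cp\log(C/\epsilon)$.

For any subclass with norms at most $\epsilon$, the maximal inequality for bounded VC-type classes (Chernozhukov, Chetverikov and Kato 2014, Corollary 5.1) gives

$$E\sup_f\Big|(nm)^{-1/2}\sum_i(f_i-Ef)\Big|\le C\epsilon\sqrt{\log(C/\epsilon)}+Cr_n\log(C/\epsilon). \tag{4}$$

In particular $\sup|W_n|=O_P(1)$.

By A2,

$$E_\theta\psi(y,\theta+d)=-\int_0^d\mathrm{Cov}_{\theta+r}\big(\psi(y,\theta+d),y\big)\,dr .$$

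This equals $-h(\theta)d+o(d)$, and its absolute value is at most $Ce^{C|\theta|}|d|$.

For $\|\mathbf t\|\le K$, the pair $(v,\mathbf x'\mathbf t)$ is normal with parameters in a fixed compact set. Dominated convergence and (4) therefore give, uniformly in $\lambda$ and in bounded $(\mathbf t,\alpha)$,

$$\frac1{nr_n}\sum_i\psi\big(y_i,(\beta_0+r_n\mathbf t+r_n\alpha\lambda)'\mathbf x_i\big)\mathrm{sign}(\lambda'\mathbf x_i)=W_n(\lambda)-E[h\,\mathrm{sign}(\lambda'\mathbf x)\mathbf x'\mathbf t]-\alpha E[h|\lambda'\mathbf x|]+o_P(1).$$

The left side is monotone in $\alpha$, so this locates its roots. Also $S_n\to S$ uniformly, by the VC inequality for slabs. Thus $A_n(\beta_0+r_n\mathbf t)/r_n=F_n(\mathbf t)+o_P(1)$, uniformly on bounded sets.

Finally, if $\beta=\beta_0+R\lambda$, then $T_0(\lambda,\beta)=T_0(\lambda,\beta_0)-R$. Since $A_n(\widehat\beta)\le A_n(\beta_0)+1/n=O_P(r_n)$, we get $\|\widehat{\mathbf t}\|=O_P(1)$. ∎

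Fix $\zeta$ and let

$$f_{\mathbf a,\mathbf s}=\psi_0\,\mathrm{sign}(\lambda'\mathbf x)-b(\mathbf a)\,\zeta\,\mathbf s'\mathbf u .$$

Put $\mathbf Z_n=\mathbf L_n(\zeta)/r_n$ and $X_n(\mathbf a,\mathbf s)=W_n(\mathbf a,\mathbf s)-b(\mathbf a)\mathbf s'\mathbf Z_n$. Let $\mathbb W$ be an isonormal Gaussian process on $L^2(y,v,\mathbf u)$. Then $X(\mathbf a,\mathbf s)=m^{-1/2}\mathbb W(f_{\mathbf a,\mathbf s})$ has the same covariance as $X_n$.

**Lemma 2.** *Let $\mathcal B$ be a set of values of $\mathbf a$, and let $\mathcal D\subset R^m$ lie in a ball of fixed radius about $\mathbf 0$. Put*

$$\Theta(X)=\inf_{\mathbf d\in\mathcal D}\ \sup_{\mathbf a\in\mathcal B,\ \mathbf s}\ \frac{X(\mathbf a,\mathbf s)-b(\mathbf a)\mathbf s'\mathbf d}{\ell(\mathbf a)}.$$

*If $p/n\to0$, then $Eg(\Theta(X_n))-Eg(\Theta(X))\to0$ for every bounded $g$ with three bounded derivatives.*

*Proof.* We use the interpolation of Chernozhukov, Chetverikov and Kato (2013) with the smooth min–max of Peccati and Turchi (2023). Each of the following four steps changes $\Theta(X_n)$ and $\Theta(X)$ by an arbitrarily small amount in probability.

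1. Replace $\zeta$ by a bounded function. This is allowed because $E\|\mathbf L_n(\zeta-\tilde\zeta)\|^2=r_n^2\|\zeta-\tilde\zeta\|^2$.

2. Restrict $\mathbf a$, $\mathbf s$ and $\mathbf d$ to $\epsilon$-nets with at most $e^{C(\epsilon)m}$ points. The map $\lambda\mapsto\mathrm{sign}(\lambda'\mathbf x)$ is uniformly continuous in $L^2$, uniformly in $p$. So (4) applies to $X_n$, and Dudley's bound applies to $X$.

3. Replace $\mathbf s'\mathbf u$ in the second term of $f_{\mathbf a,\mathbf s}$ by $\mathbf s'\mathbf u\,I(|\mathbf s'\mathbf u|\le R)$. The remainder is centered, and its subexponential norm tends to $0$ as $R\to\infty$. Bernstein's inequality and a union bound control it on the net.

4. Replace the maximum and the minimum by their log-sum-exp versions with parameter $Nm$. The error is at most $C(\epsilon)/N$.

Let $H$ be $g$ composed with the smoothed functional. Its third derivative, as a trilinear form for the supremum norm, is at most $C(Nm)^2$. Now $X_n=\sum V_i$, where the $V_i$ are independent and centered and $\|V_i\|_\infty\le CR(nm)^{-1/2}$.

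Let $V_i'$ be independent copies, and put $X_\omega=\sqrt\omega X_n+\sqrt{1-\omega}\,X$ with $X$ independent of $X_n$. Gaussian integration by parts gives

$$\frac{d}{d\omega}EH(X_\omega)=\frac12\sum_iE\big\{\omega^{-1/2}DH(X_\omega)[V_i]-D^2H(X_\omega)[V_i',V_i']\big\}.$$

Expand the $i$-th term about $X_\omega-\sqrt\omega V_i$. The terms of order at most two cancel. The sum is therefore at most $Cn(Nm)^2R^3(nm)^{-3/2}=CN^2R^3r_n$, which tends to $0$. ∎

### 7.2 Isotropic Gaussian fields

A *field with mixture $\xi$* is a centered Gaussian process $Y$ on the unit sphere of $R^m$ with covariance $\xi(\mathbf s'\tilde{\mathbf s})/m$. We use two known results for polynomial $\xi$ as $m\to\infty$.

**(F1)** $\max Y\to Q(\xi)$ in probability (Chen and Sen 2017; Jagannath and Tobasco 2017; see also Huang and Sellke 2023, Theorem 2.1).

**(F2)** Suppose $\xi'(0)=0$, and fix $k$ and $\epsilon>0$. With probability tending to one there are $k$ points with $Y\ge Q(\xi)-\epsilon$ whose pairwise inner products lie in $[-\epsilon,\epsilon]$ (Huang and Sellke 2023, Corollary 1.7).

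Write $D_\xi(q)=\xi(1)-\xi(q)$.

**Lemma 3.** *Let $Y$ be a field with an arbitrary mixture $\xi$, and let $Q=Q(\xi)$.*

*(a) $\max Y\to Q$ in probability, and $Q\le C\xi(1)^{1/4}$ with $C$ depending only on $C_0$. The functional $Q(\cdot)$ is subadditive, and $Q(c^2\xi)=|c|Q$.*

*(b) If $D_\xi\le D_{\tilde\xi}$ on $[0,1]$, then $Q(\xi)\le Q(\tilde\xi)$. In particular $Q\ge\xi(1)^{1/2}$.*

*(c) If $\xi'(0)=0$ and $0<\epsilon\le3Q$, then*

$$\inf_{\|\mathbf d\|=\epsilon}\max_{\mathbf s}\,[Y(\mathbf s)-\mathbf s'\mathbf d]\ge Q+\epsilon^2/(12Q)-o_P(1).$$

*(d) If $\xi'(0)=0$, then $r\mapsto Q(\xi+r^2q)$ is 1-Lipschitz and strictly increasing on $[0,\infty)$.*

*Proof.* (a) Dudley's bound gives $E\max Y\le C\xi(1)^{1/4}$. Applied to the tail of the series, it shows that truncation has an effect that is small uniformly in $m$. Now use (F1) and Gaussian concentration. The last two properties are clear for maxima of fields.

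(b) Integration by parts turns the part of (3) that involves $\xi$ into

$$\xi'(1)f(1)+\int_{[0,1)}D_\xi\,d(-f').$$

Here $d(-f')$ is a positive measure, with mass $-f'(0)$ at $0$. This proves the claim for polynomials.

In general, let $\xi^K$ denote the truncation at degree $K$, and fix $K$ and $\omega<1$. The polynomials $D_{\tilde\xi^L}(q)/(1-q)$ increase with $L$. By compactness of $[0,1]$, they eventually dominate $\omega D_{\xi^K}(q)/(1-q)$. Let $L\to\infty$, then $\omega\to1$ and $K\to\infty$.

The last claim follows from $D_\xi(q)\ge\xi(1)(1-q)$ and $Q(q)=1$.

(c) By truncation we may assume that $\xi$ is a polynomial. We first strengthen (F2) by the averaging argument of Subag (2024). For $k$ points with inner products in $[-\epsilon',\epsilon']$, the average of $Y$ has variance at most $(\xi(1)/k+\xi(\epsilon'))/m$. Apply Gaussian concentration to the supremum of these averages, with $k$ large and $\epsilon'$ small. For all $x,L>0$ this gives

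$$P(\max Y<Q-x)\le e^{-Lm}\quad\text{for large }m. \tag{5}$$

Fix a unit vector $\mathbf e$ and $0<r\le1/2$. For unit $\mathbf s\perp\mathbf e$, Taylor expansion gives

$$Y(r\mathbf e+\sqrt{1-r^2}\,\mathbf s)=Y(r\mathbf e)+\mathbf V'\mathbf s+\tilde Y(\mathbf s).$$

The field $\tilde Y$ is independent of $\mathbf V$ and has mixture

$$\tilde\xi(q)=\xi(r^2+(1-r^2)q)-\xi(r^2)-\xi'(r^2)(1-r^2)q .$$

The function $D_\xi$ is concave on $[0,1]$, and $\xi'(r^2)\le2r^2\xi(1)$. Hence $D_{\tilde\xi}\ge(1-r^2)(1-2r^2)D_\xi$ there. By (b), $Q(\tilde\xi)\ge(1-2r^2)Q$. Similarly, (b) applied to $\xi(r^2q)$ gives $\sup_{\mathbf e}|Y(r\mathbf e)|\le r^2Q+o_P(1)$.

Restrict $\mathbf s$ further to be orthogonal to $\mathbf V$, and apply (5) to $\tilde Y$. The resulting bound holds simultaneously for all $\mathbf e=-\mathbf d/\epsilon$ in a fine net of exponential size. The maximum in (c) is 1-Lipschitz in $\mathbf d$. So its infimum is at least $r\epsilon+(1-3r^2)Q-o_P(1)$. Take $r=\epsilon/(6Q)$.

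(d) The function is the limit of $E\max_{\mathbf s}[Y(\mathbf s)+r\mathbf s'\mathbf Z]$, with $\mathbf Z\sim N(\mathbf 0,\mathbf I/m)$ independent of $Y$. It is therefore convex, even and 1-Lipschitz. By (c), or directly if $\xi=0$, it has a strict minimum at $0$. ∎

### 7.3 Proof of Theorem 1

Let $H_j$ be the orthonormal Hermite polynomials. Expand $\mathrm{sign}(\tau+g)$ in the $H_j(g)$, where $g=\mathbf s'\mathbf u$. The coefficient of $H_1$ is $k_{\mathbf a}$. If $g$ and $\tilde g$ are standard normal with correlation $q$, differentiation in $q$ gives

$$I(\tau,q):=1-E[\mathrm{sign}(\tau+g)\,\mathrm{sign}(\tau+\tilde g)]=\frac2\pi\int_q^1\frac{e^{-\tau^2/(1+r)}}{\sqrt{1-r^2}}\,dr\le\frac2\pi\arccos q. \tag{6}$$

Thus $X(\mathbf a,\cdot)$ is the sum of a constant with variance $O(1/m)$ and a field with mixture $\xi_{\mathbf a}+\|G_{\mathbf a}\|^2q$. By Lemma 3(a),

$$\max_{\mathbf s}X(\mathbf a,\mathbf s)/\ell(\mathbf a)\to M(\mathbf a,\zeta). \tag{7}$$

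The sign term of $X$ is equicontinuous in $\mathbf a$ by Dudley's bound. The other term involves a single Gaussian vector, whose norm is $O_P(1)$. Hence (7) is uniform in $\mathbf a$, and its limit is continuous. The same argument shows that $M(\cdot)$ is continuous: for the mixture $\xi_{\mathbf a}$, use Lemma 3(d) at a given $\mathbf a$ with $\zeta=\psi_0k_{\mathbf a}/b(\mathbf a)$, and use $0\le M(\mathbf a)\le M(\mathbf a,\zeta)$ where $\rho=0$.

Put $\widehat{\mathbf d}=\widehat{\mathbf t}_u-\mathbf Z_n$ and $\bar F_n(\mathbf d)=\inf_{\mathbf t_z}F_n(\mathbf t_z,\mathbf Z_n+\mathbf d)$. The function $\bar F_n$ is convex and $C$-Lipschitz. Since $\mathbf B$ is odd, for every $\mathbf a$ we have

$$\bar F_n(\mathbf d)\ge\min_{\pm}\max_{\mathbf s}\,[X_n(\pm\mathbf a,\mathbf s)-b(\mathbf a)\mathbf s'\mathbf d]/\ell(\mathbf a). \tag{8}$$

The two signs give the same mixture. By (7), (8) and Lemma 2, both $F_n(\mathbf 0,\mathbf Z_n)$ and $\bar F_n(\mathbf 0)$ tend to $\Psi(\zeta)$ in probability.

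**Part (i).** Let $\mathbf a$ maximize $M(\cdot)$. Then $\rho>0$ and $b(\mathbf a)>0$. Since $M(\mathbf a,\zeta)\le\Psi_*=M(\mathbf a)$, Lemma 3(d) gives $G_{\mathbf a}=0$. This is the stated formula for $\zeta$.

Fix a small $\epsilon>0$. By (8) and Lemmas 3(c) and 2, with probability tending to one, $\bar F_n\ge\Psi_*+c\epsilon^2$ on the sphere $\|\mathbf d\|=\epsilon$. By convexity, the same bound holds outside that sphere. Lemma 1 gives $\bar F_n(\widehat{\mathbf d})\le\Psi_*+o_P(1)$. Hence $\|\widehat{\mathbf d}\|\to0$ in probability.

**Part (ii).** We shall find $c>0$ such that, with probability tending to one,

$$\inf_{\|\mathbf d\|\le1}\ \sup_{\mathbf a,\mathbf s}\,[X(\mathbf a,\mathbf s)-b(\mathbf a)\mathbf s'\mathbf d]/\ell(\mathbf a)\le\Psi(\zeta)-c. \tag{9}$$

Lemmas 2 and 1 then give $\bar F_n(\widehat{\mathbf d})\le\Psi(\zeta)-c/2$ with probability tending to one. Since $\bar F_n(\mathbf 0)\to\Psi(\zeta)$ and $\bar F_n$ is Lipschitz, part (ii) follows.

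*Step 1: conditioning on the mismatch.* Let $\mathcal A$ be the compact set of maximizers of $M(\cdot,\zeta)$. On $\mathcal A$ we have $\rho>0$. We also have $G_{\mathbf a}\ne0$, because $\Psi(\zeta)>\Psi_*$. By compactness there are orthonormal $g_1,\dots,g_N\in L^2(y,v)$ such that the projection $\Pi$ on their span satisfies $\Pi G_{\mathbf a}\ne0$ throughout $\mathcal A$. Write

$$X(\mathbf a,\mathbf s)=\sum_{j\le N}\langle G_{\mathbf a},g_j\rangle\,\mathbf s'\mathbf Z^{(j)}+Y(\mathbf a,\mathbf s),\qquad \mathbf Z^{(j)}=m^{-1/2}\mathbb W(g_j\mathbf u),$$

$$Y(\mathbf a,\mathbf s)=m^{-1/2}\mathbb W\big(\psi_0\,\mathrm{sign}(\lambda'\mathbf x)-(b(\mathbf a)\zeta+\Pi G_{\mathbf a})\,\mathbf s'\mathbf u\big).$$

The process $Y$ is uncorrelated with the $\mathbf Z^{(j)}$, hence independent of them. Its law is invariant under rotations of $\mathbf s$, and the Gram matrix of the $\mathbf Z^{(j)}$ tends to the identity. The left sides of (7) and (9) are rotation invariant. In them we may therefore replace $\mathbf Z^{(j)}$ by the $j$-th coordinate vector, up to $o_P(1)$.

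*Step 2: enlarging the low-dimensional block.* Split $\mathbf u=(\mathbf w,\tilde{\mathbf u})$ and $\mathbf s=(\mathbf r,\sigma\tilde{\mathbf s})$, where $\mathbf w,\mathbf r\in R^N$ and $\sigma=(1-\|\mathbf r\|^2)^{1/2}$. For a function $\chi(y,v,\mathbf w)$ of norm one, take

$$\mathbf d=\big(\mathbf 0,\ \epsilon\,m^{-1/2}\mathbb W(\chi\tilde{\mathbf u})\big).$$

Its norm tends to $\epsilon$. Fix $(\mathbf a,\mathbf r)$ and expand in Hermite polynomials of $\tilde{\mathbf s}'\tilde{\mathbf u}$. As in (7), the maximum over $\tilde{\mathbf s}$ of the ratio in (9) converges uniformly to the continuous function

$$M_\epsilon(\mathbf a,\mathbf r)=\frac{\sum_j\langle G_{\mathbf a},g_j\rangle r_j+Q\big(\xi_{\mathbf a,\mathbf r}+\|\Gamma_{\mathbf a,\mathbf r}-\epsilon\, b(\mathbf a)\sigma\chi\|^2q\big)}{\ell(\mathbf a)} .$$

Here $\xi_{\mathbf a,\mathbf r}$ collects the terms of degree at least two and does not depend on $\epsilon$. The first Hermite coefficient is

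$$\Gamma_{\mathbf a,\mathbf r}=2\psi_0\,\varphi\Big(\frac{\mathbf a'\mathbf z+\rho\,\mathbf r'\mathbf w}{\rho\sigma}\Big)-\sigma\,(b(\mathbf a)\zeta+\Pi G_{\mathbf a}),$$

with the first term read as $0$ when $\rho\sigma=0$. Comparison with (7) shows that $\max_{\mathbf r}M_0(\mathbf a,\mathbf r)=M(\mathbf a,\zeta)$.

Let $\mathcal A'$ be the compact set of maximizers of $M_0$. Every $(\mathbf a,\mathbf r)\in\mathcal A'$ has $\mathbf a\in\mathcal A$. It also has $0<\|\mathbf r\|<1$, for the following reasons.

- At $\mathbf r=\mathbf 0$ the mixture is $\xi_{\mathbf a}+\|G_{\mathbf a}-\Pi G_{\mathbf a}\|^2q$. By Lemma 3(d), this gives a value below $M(\mathbf a,\zeta)$.
- At $\|\mathbf r\|=1$ the numerator is at most $\|G_{\mathbf a}\|$. This is less than $(\xi_{\mathbf a}(1)+\|G_{\mathbf a}\|^2)^{1/2}$, which by Lemma 3(b) is at most $\ell(\mathbf a)M(\mathbf a,\zeta)$.

*Step 3: a common direction of descent.* We claim that $0$ is not in the closed convex hull of $\{\Gamma_{\mathbf a,\mathbf r}:(\mathbf a,\mathbf r)\in\mathcal A'\}$.

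Otherwise $\int\Gamma\,d\varpi=0$ for some probability measure $\varpi$ on $\mathcal A'$. The second term of $\Gamma$ does not depend on $\mathbf w$, and $\psi_0\neq0$ with positive probability. So, for some value of $v$, the positive continuous function

$$\mathbf w\mapsto\int\varphi\Big(\frac{\mathbf a'\mathbf z+\rho\,\mathbf r'\mathbf w}{\rho\sigma}\Big)d\varpi(\mathbf a,\mathbf r)$$

is constant. Since $\mathbf r\ne\mathbf 0$ on $\mathcal A'$, Fubini's theorem gives $\mathbf w_0$ with $\mathbf r'\mathbf w_0\neq0$ for $\varpi$-almost every $(\mathbf a,\mathbf r)$. Along the ray through $\mathbf w_0$ the function tends to $0$. This contradiction proves the claim.

Let $\chi$ be the normalized element of least norm in the hull. On a compact neighborhood of $\mathcal A'$, both $\langle\Gamma_{\mathbf a,\mathbf r},\chi\rangle$ and $b(\mathbf a)\sigma$ are bounded below by a positive constant. For small $\epsilon$, Lemma 3(d) then gives $M_\epsilon<M_0$ on this neighborhood. Outside it, $M_0$ is bounded away from $\Psi(\zeta)$, and $|M_\epsilon-M_0|\le C\epsilon$. Thus $\max M_\epsilon<\Psi(\zeta)$ for small $\epsilon$, which proves (9). ∎

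### 7.4 Proofs for weak signals

**Proof of Theorem 2.** Here $\mathbf a=a\in[-1,1]$ and $S=1$. Take $\zeta=\zeta_M$, so that $G_0=0$. It suffices to show that $M(a,\zeta_M)$ is maximal at $a=0$, since then $\Psi(\zeta_M)=M(0)\le\Psi_*$.

Put $\tilde\nu=\nu/\bar\nu$ and $\tilde h=h/\bar h$. Both tend to $1$ in $L^2$ as $\gamma\to0$. Below, $o(1)$ refers to this limit and is uniform in $a$ and in $q\in[0,1]$.

Let $D_a^\gamma$ and $Q_a^\gamma$ denote $D_\xi$ and $Q(\xi)$ for $\xi=(\xi_a+\|G_a\|^2q)/\bar\nu$. By (6),

$$D_a^\gamma(q)=E[\tilde\nu\,I(\tau,q)]-(1-q)\big\{2E[\tilde\nu k_a]\,E[\tilde hk_a]-E[\tilde hk_a]^2\big\}. \tag{10}$$

Let $\xi^0(q)=(2/\pi)(\arcsin q-q)$, and write $D^0$ and $Q^0$ for the corresponding quantities. Then $Q_0^\gamma=Q^0$ for all $\gamma$.

When $\gamma=0$, the increments in $\mathbf s$ are those of $\mathrm{sign}(\lambda'\mathbf x)-\sqrt{2/\pi}\,\lambda'\mathbf x$. So $D_a^0(q)=D^0(a^2+\rho^2q)$, and $Q_a^0$ is the limiting maximum of a field with mixture $\xi^0$ over the section $\lambda_1=a$.

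Add $r\lambda_1$ to that field. Rotation invariance and Lemma 3(b) give

$$Q_a^0+ra\le Q(\xi^0+r^2q)\le Q^0\big(1+r^2/\xi^0(1)\big)^{1/2}.$$

Choosing $r$ to be a small multiple of $a$, we obtain

$$Q_a^0\le Q^0-ca^2 . \tag{11}$$

Suppose first that $|a|\le1/2$. We have

$$|I(\tau,q)-I(0,q)|\le\tau^2I(0,q),\qquad |k_a-2\varphi(0)|\le\tau^2 .$$

Since $\tilde\nu-1$ and $\tilde h-1$ have mean zero, (10) gives $|D_a^\gamma-D_a^0|\le o(1)\,a^2\arccos q$. By concavity, $D_a^0\ge\rho^2D^0\ge c\arccos q$. Lemma 3(b) now gives $Q_a^\gamma\le(1+o(1)a^2)Q_a^0$.

Similarly, $0\le E[\,|av+\rho g|\mid v]-\rho\sqrt{2/\pi}\le Ca^2v^2$ gives $\ell(a)=\ell(0)(1+o(1)a^2)$. Together with (11), this shows that $M(a,\zeta_M)\le M(0,\zeta_M)$ for small $\gamma$.

Suppose now that $|a|\ge1/2$. Then (10) gives $D_a^\gamma\le D_a^0+o(1)\arccos q$. By Lemma 3(a) and (b), $Q_a^\gamma\le Q_a^0+o(1)$. Also $\ell(a)=\ell(0)(1+o(1))$. Again (11) gives the conclusion. ∎

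**Proof of Theorem 3.** We show that the tails are too heavy for a normal law with the spread required by Theorem 2.

Fix $p$ and a coordinate $u_j$. For a bounded function $w$ on the unit sphere, put

$$F[w](\mathbf t)=\sup_\lambda\big|w(\lambda)-E[h\,\mathrm{sign}(\lambda'\mathbf x)\mathbf x'\mathbf t]\big|/\ell(a).$$

By Lemma 1, $\sqrt n(\widehat\beta-\beta_0)$ asymptotically minimizes $F[\sqrt m\,W_n]$. By Donsker's theorem, $\sqrt m\,W_n$ converges weakly to $W(\lambda)=\mathbb W(\psi_0\,\mathrm{sign}(\lambda'\mathbf x))$.

Let $\Delta=\psi_0(u_j-0.3H_3(u_j))$, so that $\|\Delta\|^2=1.09\bar\nu$. Let $w(\lambda)=E[\Delta\,\psi_0\,\mathrm{sign}(\lambda'\mathbf x)]$ and $c_1=0.3/\sqrt6$. Write $\lambda_j$ and $t_j$ for the coordinates that correspond to $u_j$. As $\gamma\to0$, the Cauchy–Schwarz inequality gives, uniformly in $p$ and $j$,

$$(\bar h/\bar\nu)\,F[w](\bar\nu\mathbf t/\bar h)=\sup_\lambda|\lambda_j+c_1\lambda_j^3-\lambda'\mathbf t|+o(1)(1+\|\mathbf t\|).$$

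The supremum equals $c_1/4$ at $\mathbf t=(1+3c_1/4)\mathbf e_j$. It is always at least $\max(1+c_1-t_j,\ \|\mathbf t\|-2)$. Now $1+3c_1/4>1.09$. So for small $\gamma$, every sufficiently near minimizer of $F[w]$ has $j$-th coordinate at least $1.09\bar\nu/\bar h$.

Choose $R$ with $P(\sup|W|<R)\ge1/2$. The Cameron–Martin inequality for symmetric sets gives

$$P(\sup|W-rw|<R)\ge\tfrac12e^{-1.09\bar\nu r^2/2}.$$

This event is open, and $F[rw](r\mathbf t)=rF[w](\mathbf t)$. Hence, for all large $r$,

$$\liminf_nP\big(\sqrt n\,\widehat\beta_{u,j}\ge1.09\,r\bar\nu/\bar h\big)\ge\tfrac12e^{-1.09\bar\nu r^2/2}.$$

Thus, if $\sqrt n\,\widehat\beta_u$ has a normal limit $\mathbf N_p$, every coordinate of $\mathbf N_p$ has variance at least $1.09\,\bar\nu/\bar h^2=1.09\|\zeta_M\|^2$.

Suppose that this happens for infinitely many $p$. Apply Theorem 2 along a sequence $n(p)$ that grows fast enough. It gives $\|\mathbf N_p\|^2/m\to\|\zeta_M\|^2$ in probability. For Gaussian vectors $E\|\mathbf N_p\|^4\le3(E\|\mathbf N_p\|^2)^2$, so the means converge too. This contradicts the variance bound. ∎

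### 7.5 Proofs for strong signals

In this subsection $c$ and $C$ do not depend on $\gamma$, which is large. The quantities $\tau$ and $\ell$ are unchanged when $\lambda$ is multiplied by a positive number.

**Proof of Theorem 4.** Let $\pi(\theta)=P_\theta(y=1)$. By A2, $\psi=\omega(\theta)(y-\pi(\theta))$ with $\omega$ positive, bounded and continuous. Hence $h$ and $\nu$ are positive continuous functions of $\theta$, bounded by $Ce^{-|\theta|}$. It follows that $\bar h$ and $\bar\nu$ are of exact order $1/\gamma$.

If $a_v=0$, then $\tau$ is constant. By (6) and Lemma 3(a), $Q(\xi_{\mathbf a})\le C\bar\nu^{1/2}$. Also $\ell(\mathbf a)\ge c\bar h$. So $M(\mathbf a)\le C\gamma^{1/2}$.

Now take $\lambda'\mathbf x=\gamma v+\mathbf s'\mathbf u$. Then $S\ge c\gamma$ and $E[h|\lambda'\mathbf x|]\le C/\gamma$. The event $|\gamma v|\le1$ shows that $\xi_{\mathbf a}(1)\ge c/\gamma$. By Lemma 3(b), $M(\mathbf a)\ge c\gamma^{3/2}$.

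For large $\gamma$, every maximizer of $M$ therefore has $a_v\neq0$, and its kernel $k_{\mathbf a}$ tends to $0$ as $|v|\to\infty$. Neither $k_{\mathbf a}$ nor $\omega k_{\mathbf a}$ is constant. So $\psi_0k_{\mathbf a}/b(\mathbf a)$ is proportional neither to $\psi_0$ nor to $y-\pi$. Theorem 1 completes the proof. ∎

**Proof of Theorem 5.** By the Cauchy–Schwarz inequality, $h(\theta)\le Ce^{\theta/2}$. As $\theta\to\infty$, the central limit theorem gives

$$(\delta(\theta)-e^\theta)e^{-\theta/2}\to0,\qquad e^{-\theta/2}h(\theta)\to\eta(\infty)\sqrt{2/\pi},\qquad E_\theta\psi^2\to\eta(\infty)^2 .$$

Therefore $c\le\bar\nu\le C$, and $\bar h$ is of exact order $e^{\gamma^2/8}$. Under the tilted law $h\,dP/\bar h$, the variable $v-\gamma/2$ has a density that is at most $C\varphi$ everywhere and at least $c$ on $[-1,1]$.

*A bound for all directions.* Directions with $\rho=0$ contribute nothing to $\Psi$. For the others, put $\varsigma=(a_v^2+\rho^2)^{1/2}$ and $T=|a_0|/\varsigma$. The lower bound on the tilted density gives $E[h|\lambda'\mathbf x|]\ge c\bar h\varsigma$. Also $S\le C\varsigma(1+T)$. Thus

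$$1/\ell(\mathbf a)\le C(1+T)/\bar h .$$

For $\zeta=0$, the value at $q=1$ of the mixture is at most $C\,\mathrm{Var}(\mathrm{sign}(\lambda'\mathbf x))\le Ce^{-T^2/2}$. By Lemma 3,

$$Q(\xi_{\mathbf a})\le Q(\xi_{\mathbf a}+\|\psi_0k_{\mathbf a}\|^2q)\le Ce^{-T^2/8}. \tag{12}$$

Hence $F_n(\mathbf 0)\to\Psi(0)\le C/\bar h$.

*Part (i).* Take $\lambda'\mathbf x=v-\gamma/2+\mathbf s'\mathbf u$. For the corresponding $\mathbf a$ we have $b(\mathbf a)\ge c\bar h$, $S\ge c\gamma$ and $\ell(\mathbf a)\le C\bar h/\gamma$.

Subtracting the terms of $F_n$ that correspond to $(\mathbf a,\mathbf s)$ and $(\mathbf a,-\mathbf s)$ eliminates $\mathbf t_z$. This gives

$$b(\mathbf a)\|\mathbf t_u\|\le\ell(\mathbf a)\{F_n(\mathbf t)+F_n(\mathbf 0)\}.$$

By Lemma 1, with probability tending to one,

$$\|\widehat{\mathbf t}_u\|\le C/(\gamma\bar h). \tag{13}$$

On the other hand, $\|\mathbf L_n(\zeta_M)\|/r_n\to\bar\nu^{1/2}/\bar h\ge c/\bar h$. This proves (i).

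*Part (ii).* Suppose that $\Psi(\zeta)=\Psi_*$, and let $\mathbf a$ maximize $M(\cdot)$. Then

$$c/\bar h\le M(\mathbf 0)\le M(\mathbf a)\le C(1+T)\,Q(\xi_{\mathbf a})/\bar h .$$

By (12), $T\le C$, and consequently $Q(\xi_{\mathbf a})\ge c$. Lemma 3(a) then gives

$$c\le\xi_{\mathbf a}(1)\le E[4\nu\,\Phi(\tau)\Phi(-\tau)]\le C\,E[\nu k_{\mathbf a}]\le C\|\psi_0k_{\mathbf a}\| .$$

Since $b(\mathbf a)\le\bar h$, Theorem 1(i) implies

$$\|\widehat{\mathbf t}_u\|\to\|\zeta\|=\|\psi_0k_{\mathbf a}\|/b(\mathbf a)\ge c/\bar h .$$

For large $\gamma$ this contradicts (13). Hence $\Psi(\zeta)>\Psi_*$ for every $\zeta$. ∎
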